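\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{On the Price of Making Thompson Sampling Private\\ With Its Own Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Summary of main results}

Tossou and Dimitrakakis \cite{TD18} proposed to make Thompson Sampling private by widening its posterior, and claimed that this adds only $O(\ln^2T/\eps)$ to the regret. We ask whether any tuning of Thompson Sampling has such an additive price.

Theorem~\ref{thm:lower} rules this out for every independent prior on the feasible means, at every temperature, and for two arms it rules out correlated priors too. The minimax regret is \emph{multiplied} by $\sqrt{\ln(1/\delta)}/\eps$, and pure privacy forces linear regret. This is worse than letting each user randomize their own reward. Theorem~\ref{thm:upper} shows that the rate is tight, up to a factor $\ln K$, for the class of policies to which the bound applies. Theorem~\ref{thm:prior} shows that the restriction on the prior is necessary. With a correlated prior on impossible, negative means, exact Thompson Sampling attains the guarantee claimed in \cite{TD18}, with a factor $K$ in the privacy term.

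Throughout, there are $K\ge2$ arms and $T\ge K$ rounds, $0<\eps\le1$, $0\le\delta\le T^{-4}$, and $L=\ln(1/\delta)$, which may be infinite. We write $n_a$ and $S_a$ for the number of pulls and the total reward of arm $a$ so far, and $R_T$ for the expected regret. Unspecified constants are universal.

\begin{theorem}[The price is multiplicative]\label{thm:lower}
Consider an $(\eps,\delta)$-differentially private policy that is monotone in the sense of Definition~\ref{def:mono}. For every $0<\Delta\le\min\{1,10^{-5}/\eps\}$ there is an arm $i$ such that, when arm $i$ pays $\mathrm{Bernoulli}(\Delta)$ and all other arms pay $0$,
\[
R_T=\Omega\Big(\min\Big\{T\Delta,\ \frac{K\ln(1/\delta)}{\eps^2\Delta}\Big\}\Big).
\]
Hence its worst-case regret is $\Omega\big(\min\{T,\sqrt{KT\ln(1/\delta)}/\eps\}\big)$, which is $\Omega(T)$ if $\delta=0$. The following policies are monotone.
\begin{enumerate}
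\item[(a)] Thompson Sampling with any independent priors on $[0,\infty)$ and a Gaussian likelihood of any variance, or with any independent priors on $(0,1)$ and any positive power of the Bernoulli likelihood.
\item[(b)] For $K=2$, the same samplers with any joint prior on $[0,\infty)^2$ or $(0,1)^2$, respectively.
\item[(c)] The policy that plays the arm with the largest $\theta_a=\frac{S_a+s_0}{n_a+n_0}+\sigma(n_a)Z_a$. Here the $Z_a$ are fresh independent standard Gaussian or Laplace variables, $s_0\ge0$, $n_0>0$, $\sigma(n)>0$ is nonincreasing, and $(n+n_0)\sigma(n)$ is nondecreasing.
\end{enumerate}
The priors, powers and scales may depend on $T,\eps,\delta$ and on the current round, and some rounds may be assigned to prescribed arms.
\end{theorem}

\begin{theorem}[The rate is attained]\label{thm:upper}
For $\delta>0$, a policy of type (c) is $(\eps,\delta)$-differentially private and has $R_T=O\big(\sqrt{KT\ln(1/\delta)}\,\ln K/\eps\big)$ on every instance.
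\end{theorem}

\begin{theorem}[A prior with an additive price]\label{thm:prior}
For $\delta>0$, there are a finitely supported prior on $\mathbb R^K$ and a variance $\sigma^2$ such that exact Thompson Sampling with likelihood $\mathcal N(\theta_a,\sigma^2)$ is $(\eps,\delta)$-differentially private and, on every instance,
\[
R_T=O\Big(\sqrt{KT\ln K}+\frac{K\ln T}{\eps}\min\Big\{\ln\frac T\delta,\ K\ln T\Big\}\Big).
\]
For $\delta=T^{-4}$ this is $O(\sqrt{KT\ln K}+K\ln^2T/\eps)$.
\end{theorem}

\section*{Introduction}

A bandit problem is given by a table $r\in[0,1]^{T\times K}$. In round $t$ the learner picks an arm $A_t$ and sees only $r_{t,A_t}$. A \emph{policy} assigns a distribution for $A_t$ to every history of actions and observed rewards. In a stochastic \emph{instance} the rows are i.i.d.\ with means $\mu_1,\dots,\mu_K$, and $R_T=\E\sum_t(\mu^*-\mu_{A_t})$, where $\mu^*=\max_a\mu_a$. Thompson Sampling draws a fresh vector $\theta$ from the posterior in each round and plays its largest coordinate. Ties are broken uniformly or by a fixed order.

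Privacy has an additive price for algorithms that are designed for it. Following Mishra and Thakurta \cite{MT15}, Sajed and Sheffet \cite{SS19} obtained pure privacy with regret $O(K\ln T/\Delta+K\ln T/\eps)$ for gaps at least $\Delta$, and $O(\sqrt{KT\ln T}+K\ln T/\eps)$ in the worst case. Hu and Hegde \cite{HH22} obtained the first bound with a variant of Thompson Sampling. These algorithms inject noise into their statistics and then keep it. The general lower bounds for pure privacy are also additive \cite{ShS18,AB22}. A multiplicative price is known in the more demanding local model \cite{BDT19}, where randomized response gives regret $O(\sqrt{KT}/\eps)$.

A second line of work relies on the privacy of posterior samples \cite{DNZMR17,WFS15}. For bandits, \cite{TD18} multiplies the variance in the Gaussian sampler of Agrawal and Goyal \cite{AG13} by $v=\ln^2T/\eps$. The regret bound stated there, $\sqrt{KT\ln K}+v$, does not hold. Indeed, let $v\le T$ and let two arms pay the constants $\sqrt{v/T}$ and $0$. The worse arm is then played with probability at least $\Phi(-1)$ in every round, where $\Phi$ is the normal distribution function, so $R_T\ge\Phi(-1)\sqrt{vT}$. This leaves open whether a better prior or variance schedule would work.

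Ou, Avella Medina and Cummings \cite{OAC24} combined inflation with $b$ initial pulls per arm. They proved Gaussian differential privacy with parameter $\sqrt{T/(v(b+1))}$ and regret $bK+O(v\sqrt{KT\ln K})$. Their algorithm and that of \cite{TD18} are of type (c). Hu et al.\ \cite{HHZLH25} improved the trade-off by batching rewards and reusing samples, which takes them outside our class. Related guarantees exist for Gaussian processes \cite{M26} and for randomized value iteration \cite{LGBT26}. All of these guarantees are upper bounds. We know of no earlier regret lower bound for this approach that holds across priors, and of no exact Thompson sampler with an additive price. The closest analogues concern estimation and optimization: one tempered posterior sample is statistically inefficient \cite{FGWC16}, and correlated noise can beat independent noise in private gradient descent \cite{CC24}.

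We use the definition of privacy in \cite{OAC24,HHZLH25}. Let $P_r$ be the law of $(A_1,\dots,A_T)$ on a fixed table $r$. A policy is \emph{$(\eps,\delta)$-differentially private} if $P_r(E)\le e^\eps P_{r'}(E)+\delta$ for every set $E$ of action sequences and all tables $r,r'$ that differ in one row. Our lower bound needs no adaptive adversary.

Call a history \emph{simple} if all its rewards are $0$ or $1$ and all the ones came from the same arm. Let $e_a$ be the $a$th unit vector.

\begin{definition}\label{def:mono}
A policy is \emph{monotone} if the following hold for every simple history $h$.
\begin{enumerate}
\item[(M1)] Suppose that $h$ is continued by pulls that all return $0$. For each later round $t$, the law of $A_t$ is a function $q_t(m)$ of the vector $m$ that counts these pulls. This function extends to all of $\mathbb N^K$ so that $q_t(m+e_a)_b\ge q_t(m)_b$ whenever $b\ne a$.
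\item[(M2)] Suppose that the ones in $h$ belong to arm $i$, and that some number of the most recent ones are changed to zeros. Then the next-round probabilities of the arms other than $i$ all move weakly in the same direction.
\end{enumerate}
\end{definition}

Condition (M1) says that a failure of one arm never hurts a rival. Condition (M2) is automatic for two arms.

Here is the idea of the lower bound. A general private algorithm can spend its privacy budget on a few decisions and then follow them for many rounds. A monotone policy cannot do this, because on zero rewards one changed action never grows into a larger change in the counts. It must therefore pay separately for each pull that it moves. As a result, a reward moves only about $\eps\sqrt{N/L}$ of the first $N$ pulls of an arm.

\section*{Results}

\begin{proof}[Proof that (a)--(c) are monotone]
For (a) and (c), let $q_t(m)$ be the law that the sampler, with its round-$t$ parameters, assigns to $h$ together with $m_a$ further zeros on each arm $a$. In a prescribed round, take $q_t$ constant.

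(a) Adding a zero multiplies the posterior of the arm by $g(\theta)=e^{-\theta^2/(2\sigma^2)}$ or $g(\theta)=(1-\theta)^\beta$. Changing a one to a zero multiplies it by $e^{-\theta/\sigma^2}$ or $((1-\theta)/\theta)^\beta$. These functions are nonincreasing on the support, so the sample of that arm becomes stochastically smaller. Under the quantile coupling, a rival that won before still wins. This gives (M1) and (M2).

(b) Fix $t$, so that $u=m_1+m_2$ is fixed. Moving a zero from arm 2 to arm 1 multiplies the posterior by $g(\theta_1)/g(\theta_2)$. This factor is at most $1$ where $\theta_1\ge\theta_2$ and at least $1$ where $\theta_1\le\theta_2$. So the probability of arm 1 is nonincreasing in $m_1$. Extend $q_t$ by letting it depend only on $\min\{m_1,u\}$.

(c) Lowering the location of one sample helps all its rivals, which gives (M2). Adding a zero to arm $a$ amounts to multiplying $\theta_a$ by $\rho=\sigma(n_a+1)/\sigma(n_a)\le1$ and then lowering its location, because $\rho\ge(n_a+n_0)/(n_a+n_0+1)$. Let $f_c$ and $F_c$ be the density and distribution function of $\theta_c$. The probability that $b\ne a$ wins has derivative
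\[
\frac{d}{d\rho}\int f_b(y)F_a(y/\rho)\prod_{c\ne a,b}F_c(y)\,dy
=-\frac1{\rho^2}\int y\,f_b(y)f_a(y/\rho)\prod_{c\ne a,b}F_c(y)\,dy .
\]
All locations are nonnegative, so every factor after $y$ is at least as large at $y>0$ as at $-y$. The derivative is therefore nonpositive, which gives (M1).
\end{proof}

The argument for (a) also covers the nonparametric sampler of \cite{RH20}. The lower bound itself uses three lemmas. The first is the discrepancy coupling familiar from attractive particle systems.

\begin{lemma}\label{lem:one}
Take a monotone policy and a simple history, and let all later rewards be $0$. Let $\phi$ be a nondecreasing $1$-Lipschitz function of the count of one arm at a fixed later time. Let $V(a)$ be the expectation of $\phi$ when the next action is forced to be $a$. Then all the $V(a)$ lie in an interval of length $1$.
\end{lemma}

\begin{proof}
Define an auxiliary chain that starts at $m=0$, skips the forced round, and afterwards adds a pull drawn from $q_t(m)$ in each round $t$. Its law does not depend on $a$. Suppose that it is at $m$ while the real run is at $m+e_c$, as holds initially with $c=a$.

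By (M1), we can couple the next actions so that they agree whenever the auxiliary chain does not play $c$. In that case the difference stays $e_c$. If the auxiliary chain plays $c$ and the real run plays $d$, the difference becomes $e_d$. The difference is thus always a unit vector. So $V(a)\in[v,v+1]$, where $v$ is the expectation of $\phi$ for the auxiliary chain.
\end{proof}

The second lemma uses the standard product formula for the Hellinger affinity.

\begin{lemma}\label{lem:hell}
Let $P,P'$ be laws on $\{1,\dots,K\}^T$ generated by conditional distributions $p_t,p'_t$. Suppose that $P'(E)\le e^{\eps'}P(E)+\delta'$ for all $E$. Put $g_t=\sum_a(\sqrt{p_t(a)}-\sqrt{p'_t(a)})^2$ and $G=\sum_tg_t$. Then $\E_{P'}G\le\eps'+2+2T\delta'$.
\end{lemma}

\begin{proof}
We have $\sum_a\sqrt{p_t(a)p'_t(a)}=1-g_t/2\le e^{-g_t/2}$, and $g_t$ depends only on the actions before round $t$. Summing out the actions from last to first gives
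\[
\sum_\omega\sqrt{P(\omega)P'(\omega)}\,e^{G(\omega)/2}\le1 .
\]
The measure $Q=\min\{P',e^{\eps'}P\}$ omits at most $\delta'$ of the mass of $P'$, and $Q\le e^{\eps'/2}\sqrt{PP'}$. Hence $P'(G>\eps'+x)\le\delta'+e^{-x/2}$. Integrate over $x$ and use $G\le2T$.
\end{proof}

Fix an arm $i$ and a sequence $X\in\{0,1\}^T$. Let $P_j$ be the law of the actions when arm $i$ pays $X_t$ in round $t$ until it has paid $j$ ones, and pays $0$ afterwards. All other arms always pay $0$. This environment is adaptive, but privacy on fixed tables still controls it.

\begin{lemma}\label{lem:group}
For an $(\eps,\delta)$-differentially private policy, $P_{j+k}(E)\le e^{k\eps}P_j(E)+T^2e^{(k-1)\eps}\delta$ for all $j\ge0$, $k\ge1$ and $E$.
\end{lemma}

\begin{proof}
Let $B_t$ be the set of action sequences for which $t$ is the $(j+1)$st round with $A_t=i$ and $X_t=1$. These sets are disjoint, and $P_{j+1}=P_j$ outside their union. On $B_t$, the law $P_{j+1}$ agrees with the law on the fixed table whose $i$th column is $(X_1,\dots,X_t,0,\dots,0)$ and whose other columns vanish. Likewise $P_j$ agrees on $B_t$ with the law on the table that also has $X_t$ replaced by $0$.

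The two tables differ in one row. Summing over $t$ gives $P_{j+1}(E)\le e^\eps P_j(E)+T\delta$. Now iterate. At most $T$ steps contribute an additive error, because $P_j=P_T$ for $j\ge T$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
Suppose first that $2T/K<10^4$. On the zero table, some arm $i$ is unplayed during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. That probability does not depend on the rewards of $i$. So $R_T\ge\Delta\lfloor K/2\rfloor/2=\Omega(T\Delta)$.

Otherwise, set
\[
N=\Big\lfloor\min\Big\{\frac{2T}K,\frac{L}{(2000\eps\Delta)^2}\Big\}\Big\rfloor,\quad
T_0=\Big\lfloor\frac{KN}2\Big\rfloor,\quad
\ell=\min\Big\{\frac L4,\frac N{10^4}\Big\},\quad
k=\Big\lceil\frac\ell\eps\Big\rceil .
\]
Since $L\ge4\ln T\ge4$ and $\eps\Delta\le10^{-5}$, we have $N\ge10^4$, $\ell\ge1$ and $N\le T_0\le T$. Let $n_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. Choose $i$ with $\E\,n_i(T_0)\le T_0/K\le N/2$ on the zero table, and put $\phi=\min\{n_i(T_0),N\}$. Writing $\E_j$ for expectation under $P_j$, we have $\E_0\phi\le N/2$.

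\emph{Step 1: the effect of $k$ more ones.} Fix $X$ and $j$. Let $p_t$ and $p'_t$ be the conditional distributions of $P_j$ and $P_{j+k}$, evaluated on the same past actions. Let $V_t(a)$ be the expectation of $\phi$ if, after these past actions, $a$ is played in round $t$ and $P_j$ is followed from then on. Telescoping, as in the performance difference identity \cite{KL02}, gives
\[
\E_{j+k}\phi-\E_j\phi=\E_{j+k}\sum_{t\le T_0}\sum_a\big(p'_t(a)-p_t(a)\big)V_t(a).
\]
The inner sum vanishes if $n_i(t-1)\ge N$, since then $V_t\equiv N$. It also vanishes unless more than $j$ ones have been collected, since until then $p_t=p'_t$. In the remaining case all further rewards under $P_j$ are zero. By Lemma~\ref{lem:one}, the inner sum is then at most the total variation distance between $p_t$ and $p'_t$. By (M2), this distance equals $|p'_t(i)-p_t(i)|$, and
\[
|p'_t(i)-p_t(i)|\le2\sqrt{p'_t(i)\,g_t}+g_t .
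\]
Also $\E_{j+k}\sum_{t\le T_0}\one\{n_i(t-1)<N\}\,p'_t(i)=\E_{j+k}\phi\le N$. The Cauchy--Schwarz inequality therefore gives
\[
\E_{j+k}\phi-\E_j\phi\le2\sqrt{N\,\E_{j+k}G}+\E_{j+k}G .
\]
Because $(k-1)\eps\le L/4$, the additive error in Lemma~\ref{lem:group} is at most $T^2\delta^{3/4}\le1/T$. Lemma~\ref{lem:hell} then gives $\E_{j+k}G\le k\eps+4\le6\ell$. Using $\ell\le10^{-4}N$, we obtain
\begin{equation}\label{eq:block}
\E_{j+k}\phi-\E_j\phi\le2\sqrt{6\ell N}+6\ell\le5\sqrt{\ell N}.
\end{equation}

\emph{Step 2: the Bernoulli instance.} Draw the $X_t$ independently from $\mathrm{Bernoulli}(\Delta)$, and let $B=\lceil8N\Delta/k\rceil$. Couple the true run with the run under $P_{Bk}$ so that they agree until the true run collects its $(Bk+1)$st one. The two runs give the same $\phi$ unless this happens within the first $N$ pulls of arm $i$. These pulls yield at most $N\Delta$ ones in expectation, so the exception has probability at most $1/8$. Apply \eqref{eq:block} $B$ times and use $B\le1+8N\Delta\eps/\ell$. For the true run,
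\[
\frac{\E\phi}{N}\le\frac12+\frac18+5\sqrt{\frac\ell N}+40\eps\Delta\sqrt{\frac N\ell}
\le\frac58+0.05+0.04<\frac34 .
\]
The middle inequality uses $\sqrt{N/\ell}=\max\{2\sqrt{N/L},100\}$ and the bounds on $N$ and $\eps\Delta$.

Since $N\le T_0$, we have $n_i(T_0)/T_0\le\phi/N$. Thus $R_T\ge\Delta T_0/4\ge\Delta KN/16$, which is the stated bound. For the worst-case bound, take $\Delta=\min\{10^{-5},\sqrt{KL/T}/\eps\}$.
\end{proof}

Both remaining proofs bound the privacy loss $\sum_t\ln(p_t(A_t)/p'_t(A_t))$, where $p_t,p'_t$ now belong to neighboring tables $r,r'$. If this loss exceeds $\eps$ with $P_r$-probability at most $\delta$ for all such pairs, the policy is $(\eps,\delta)$-private. Suppose that the tables differ in row $t_0$. There is no loss up to round $t_0$. We condition on the actions up to that round and put $i=A_{t_0}$. From then on, the statistics of the two runs differ only in $S_i$, by a fixed amount $d\in[-1,1]$. We charge the loss to the rounds in which $i$ is played, in the spirit of target charging \cite{CL23}.

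\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bar n=T/K$ and $s=30\sqrt{L/\bar n}/\eps$. With $x_a=n_a+L$ and Laplace noise of density $e^{-|z|}/2$, use
\[
\theta_a=S_a/x_a+\sigma_aZ_a,\qquad \sigma_a=s\big(1+(\bar n/x_a)^{3/4}\big).
\]
This policy is of type (c), and $\sigma_a\ge s\sqrt{\bar n/x_a}=30\sqrt{L/x_a}/\eps$.

\emph{Privacy.} In round $t$, the change in $S_i$ shifts $Z_i$ by at most $\eta_t=1/(x_i\sigma_i)\le\eps/(30L)$. Put $\alpha=2L/\eps\ge1$, so that $\alpha\eta_t\le1/15$. Write $p'_t(a)=(1+y_a)p_t(a)$. The form of the Laplace density gives $|\ln(1+y_a)|\le\eta_t$, and hence $|y_a|\le2\eta_t$. All rivals of $i$ move in the same direction, so $\sum_ap_t(a)|y_a|=2p_t(i)|y_i|\le4\eta_tp_t(i)$. By Taylor's theorem, $(1+y_a)^{-\alpha}\le1-\alpha y_a+2\alpha^2y_a^2$. Since $\sum_ap_t(a)y_a=0$,
\[
\sum_ap_t(a)(1+y_a)^{-\alpha}\le1+\gamma_tp_t(i),\qquad\text{where }\gamma_t=16\alpha^2\eta_t^2\le1/4 .
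\]
Multiplying the term $a=i$ by $e^{-4\gamma_t}$ lowers the sum by at least $p_t(i)e^{-1/15}(1-e^{-4\gamma_t})\ge\gamma_tp_t(i)$. Therefore
\[
\E\exp\Big(\alpha\sum_t\ln\frac{p_t(A_t)}{p'_t(A_t)}-4\sum_{t>t_0:A_t=i}\gamma_t\Big)\le1 .
\]
Each value of $n_i$ occurs at most once in the last sum, so on every path
\[
4\sum_{t>t_0:A_t=i}\gamma_t\le\frac{64\alpha^2}{s^2}\int_0^\infty\min\{x^{-2},\bar n^{-3/2}x^{-1/2}\}\,dx=\frac{192\alpha^2}{s^2\bar n}\le L .
\]
By Markov's inequality, the loss exceeds $\eps$ with probability at most $e^{L-\alpha\eps}=\delta$.

\emph{Regret.} By Hoeffding's inequality, $|S_a-n_a\mu_a|\le\sqrt{n_aL}$ for all arms and rounds, except with probability $2KT\delta^2$. The exception adds $O(1)$ to the regret. Condition on a history where these bounds hold. Then $|S_a/x_a-\mu_a|\le2\sqrt{L/x_a}\le\sigma_a$.

We use the independent-copy argument of \cite{AL17}. Let $A$ be the next action, $W=\theta_A$, and $\Gamma=\E[\sigma_A(1+|Z_A|)]$. Primes denote an independent copy. We have $\E(W-\mu_A)\le\Gamma$ and $\Pr(W'\ge\mu^*)\ge\Pr(Z_1\ge1)=1/(2e)$. Hence
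\[
\frac{\E(\mu^*-W)_+}{2e}\le\E(W'-W)_+\le\E(\theta'_{A'}-\theta_{A'})_+\le\Gamma .
\]
The regret of the round is thus at most $7\Gamma$. For $z\ge0$ we have $\E[|Z_a|\one\{A=a\}]\le zp_t(a)+e^{-z}$. Taking $z=\ln(K\sigma_a/s)$ gives
\[
\Gamma\le s+\sum_ap_t(a)\,\sigma_a\ln\frac{eK\sigma_a}{s}\le O(s\ln K)\sum_ap_t(a)\big(1+(\bar n/x_a)^{7/8}\big).
\]
Over the first $n$ pulls of an arm, the terms $(\bar n/x_a)^{7/8}$ sum to at most $8\bar n^{7/8}n^{1/8}\le8(\bar n+n)$. Summing over rounds and arms gives $R_T=O(sT\ln K)$.
\end{proof}

To escape Theorem~\ref{thm:lower}, a sampler must be able to keep a random decision. Thompson Sampling has no hidden state, but its posterior depends on the counts, and the counts can store decisions. The next lemma shows that a prior can read them.

\begin{lemma}\label{lem:emul}
Let $\kappa>0$. For each count vector $n$, let $C(n)$ be a nonempty set of arms, and let $\tau_a(n)$ be real numbers. Consider the policy that plays $a\in C(n)$ with probability proportional to $\exp(\kappa(S_a-\tau_a(n)))$. For every $\zeta>0$, there are a finitely supported prior and a Gaussian likelihood such that, on every table, the law of the actions of Thompson Sampling is within total variation distance $\zeta$ of that of this policy.
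\end{lemma}

\begin{proof}
Let $\sigma>8T/\kappa^2$ be the standard deviation of the likelihood. For each count vector $m$ with fewer than $T$ pulls and each $a\in C(m)$, place an atom at the point $\theta$ with
\[
|\theta_c|=\sigma^2\sqrt{\kappa^2/4-2m_c/\sigma}\quad(c=1,\dots,K),\qquad \theta_a>0,\qquad\theta_c<0\ \text{ for }c\ne a .
\]
Drawing this atom plays arm $a$. Give it prior weight proportional to $\exp(-\sigma\|m\|_2^2/2-\kappa\tau_a(m))$.

Up to a term common to all atoms, the log-likelihood of a history is $\sum_c\big(\theta_cS_c/\sigma^2-n_c\theta_c^2/(2\sigma^2)\big)$. Here $\theta_c^2/(2\sigma^2)=\kappa^2\sigma^2/8-\sigma m_c$, and $\theta_c/\sigma^2\to\pm\kappa/2$ as $\sigma\to\infty$. So, again up to a common term, the log posterior weight of the atom is
\[
-\frac\sigma2\|m-n\|_2^2+\kappa\big(S_a-\tau_a(m)\big)+o(1).
\]
The error is uniform, because there are finitely many atoms and $0\le S_c\le T$. As $\sigma\to\infty$, the posterior concentrates on $m=n$, and the action probabilities converge to the required ones uniformly over histories. Choose $\sigma$ so that the total variation error in each round is at most $\zeta/T$.
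\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
We implement successive elimination \cite{AO10,SS19} through the exponential mechanism \cite{MT07}, keeping its whole state in the counts. By Lemma~\ref{lem:emul} with $\zeta=\delta/8$, it suffices to give an $(\eps,\delta/2)$-private policy of the form in that lemma with the stated regret. The approximation adds at most $(1+e)\zeta\le\delta/2$ to the privacy error and at most $T\zeta\le1$ to the regret.

\emph{The policy.} Put $N_0=-1$ and $N_j=2^{j+1}$ for $j\ge1$. Let $J\le\log_2T-1$ be the number of $j\ge1$ with $N_j\le T$. For these $j$, set
\[
\kappa=\frac{\eps}{12\min\{\ln(T/\delta),K\ln T\}},\qquad\lambda=\frac{3\ln T}\kappa,\qquad w_j=\sqrt{2N_j\ln\frac{KT}{N_j}} .
\]
Given $n$, let $M=\max_an_a$, and let $b$ be the first arm with count $M$. All $\tau_a$ are zero unless stated otherwise, and $j\ge1$ in the following rules.
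\begin{enumerate}
\item If $M=N_j$ and some count lies strictly between $N_{j-1}$ and $N_j$, then $C$ consists of the first arm with such a count.
\item If $M=N_j$ and there is no such arm, then $C=\{a:n_a=N_j\}$.
\item If $M=N_j+2$, then $C=\{b\}\cup\{a:n_a=N_j\}$ and $\tau_b=w_j+\lambda+2$.
\item Otherwise $C=\{b\}$.
\end{enumerate}
Rules 4 and 1 first bring all arms to count $N_1$. Stage $j$ begins with the active arms at count $N_j$. Rule 2 picks a leader $b$, and rule 4 pulls it again. Rule 3 then marks survivors by pulling each of them once, until it picks the leader. Rules 4 and 1 bring the leader and the survivors to count $N_{j+1}$. Arms left at $N_j$ are never played again.

\emph{Privacy.} Call a round contested if $|C|\ge2$. An arm can win such a round only at a count $N_j$ or $N_j+2$, so each arm wins at most $2J$ of them. Loss occurs only in contested rounds with $i\in C$. If the neighboring run has sum $S_i+d$, the loss in such a round is
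\[
-\kappa d\,\one\{A_t=i\}+\ln\big(1+p_t(i)(e^{\kappa d}-1)\big)\le\kappa .
\]
So the total loss is always at most $2JK\kappa\le3\kappa K\ln T$.

For a second bound, note that if $d\le0$ the total loss is at most $2J\kappa$. If $d>0$, it is at most $2\kappa\sum p_t(i)$, where the sum runs over contested rounds after $t_0$. Over those rounds, $\exp\sum\big(p_t(i)/2-\one\{A_t=i\}\big)$ is a supermartingale. Hence $\sum p_t(i)\le4J+2\ln(2/\delta)$, except with probability $\delta/2$. Outside that event the loss is at most $12\kappa\ln(T/\delta)$. By the choice of $\kappa$, one of the two bounds is at most $\eps$.

\emph{Regret.} Call $S_a-\tau_a$ the score of $a\in C$. The probability that some round picks a score more than $\lambda$ below the best is at most $TKe^{-\kappa\lambda}\le1/T$. This adds at most $1$ to the regret, so assume that it does not happen.

In stage $j$, let $Y_a$ be the sum of the first $N_j$ rewards of arm $a$, and let $Y^*$ be its maximum over the active arms. The leader has $Y_b\ge Y^*-\lambda$, so its score under rule 3 lies in $[Y^*-w_j-2\lambda-2,\;Y^*-w_j-\lambda]$. It follows that
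\begin{equation}\label{eq:elim}
Y_a\ge Y^*-w_j-3\lambda-2\ \text{ if $a$ is pulled again},\qquad Y_a\le Y^*-w_j\ \text{ if $a$ is dropped}.
\end{equation}

Regard the rewards of each arm as an i.i.d.\ sequence drawn in advance. Put
\[
D_j=\frac1{N_j}\max_a\big(|Y_a-N_j\mu_a|-w_j/2\big)_+,\qquad D=\sum_{j\le J}D_j .
\]
Hoeffding's inequality and a union bound give $\Pr(N_jD_j>x)\le(2N_j/T)e^{-2x^2/N_j}$. Thus $\E D_j\le2\sqrt{N_j}/T$ and $\E D\le7/\sqrt T$.

By \eqref{eq:elim}, an arm attaining $Y^*$ survives, and the mean of a dropped arm exceeds its mean by at most $2D_j$. So the best active mean falls by at most $2D_j$ in stage $j$. The first part of \eqref{eq:elim} then shows that an arm pulled more than $N_j$ times satisfies
\[
\mu^*-\mu_a\le2D+(2w_j+3\lambda+2)/N_j .
\]
Now let $n_a$ be the final count. If $n_a>4$, choose $j$ with $N_j<n_a\le2N_j$ to get
\[
n_a(\mu^*-\mu_a)\le2Dn_a+4\sqrt{2n_a\ln(2KT/n_a)}+6\lambda+4 .
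\]
This also holds for $n_a\le4$. By concavity, $\sum_an_a\ln(2KT/n_a)\le T\ln(2K^2)$. Summing over arms and using the Cauchy--Schwarz inequality,
\[
R_T\le14\sqrt T+4\sqrt{2KT\ln(2K^2)}+K(6\lambda+4)+1 .\qedhere
\]
\end{proof}

\section*{Conclusion}

For monotone policies, the minimax regret under $(\eps,\delta)$-privacy is $\min\{T,\sqrt{KT\ln(1/\delta)}/\eps\}$, up to constants and a factor $\ln K$. No sharper privacy accounting can therefore give an additive price to the samplers of \cite{TD18,OAC24}, and no choice of independent priors on the feasible means can either. Posterior sampling as such is not the obstacle, since a prior that turns the counts into memory achieves an additive price. With two arms and a Gaussian likelihood, such a prior has to give weight to negative means.

The prior in Theorem~\ref{thm:prior} depends on the horizon, and its atoms lie far outside $[0,1]^K$. It proves existence and is not a plausible belief about rewards. Two questions remain. The first is whether, for $K\ge3$, a correlated prior on $[0,1]^K$ can escape the lower bound. The second is whether the factor $\ln K$ in Theorem~\ref{thm:upper} can be removed.

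\end{document}
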